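# WHAT SCAN ORDERS CAN REACH: A QUADRATIC DEPTH LAW AT BOUNDED STATE AND GAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vision state space models move information between pixels by scanning the image in a few fixed orders. If a layer can hand a token to one of $c$ positions, then $L$ layers reach $c^L$ offsets, which suggests that no choice of orders does much better. We determine the reach of the best orders when every layer has at most $c$ state variables and gain (a per-layer Lipschitz bound) at most $c$. The exponent is quadratic in the depth, up to a factor $L^{o(1)}$. On Gaussian inputs, any data-independent orders reach $O_L(c^{L^2+3L})$ offsets, at any width and with arbitrary smooth, input-dependent updates. Conversely, for every $\varepsilon>0$, large $L$ and a large enough periodic grid of $n$ positions, there are $L$ fixed, non-causal orders on which linear Mamba-2 heads compute each of the $n$ translations exactly with $c=n^{1/L^{2-\varepsilon}}$. These heads have position-dependent parameters and decays in $\{0,1\}$. The saving comes from cancellation. Without cancellation, or at constant gain, the state must be $n^{\Omega(1/L)}$. Computing the Walsh–Hadamard transform also needs $c=n^{\Omega(1/L)}$.

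## 1 INTRODUCTION

A state space model (SSM) such as Mamba-2 (Dao & Gu, 2024) reads its input in one order and carries a small state from each token to the next. An image has no natural order, so vision SSMs choose several, such as rows and columns (Liu et al., 2024) or strided subgrids (Pei et al., 2024). Training then has to reach whichever pixels it needs through these orders.

Delay-SSD (Anonymous, 2027) asks how much this choice can achieve. Assuming that a layer resolves $r$ steps along each scan, it shows that the orders select the offsets a layer reaches without raising the bound on their number. The offsets of successive layers add, so the count grows at most exponentially in the depth. This accounts for networks that pass each token along a path. It leaves open what a stack can do when its states hold sums of tokens that later layers take apart, as they may once the parameters depend on position.

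We answer this for all data-independent orders, in terms of the state $S$ and the gain $\kappa$ of a layer. An architecture *reaches* an offset if some setting of its weights translates the image by that offset to within a given error. Our contributions are as follows.

- **A bound for all orders** (§3.1): on Gaussian inputs, $L$ layers reach $O_L(S^{2L}\kappa^{L^2+L})$ offsets, whatever their width, selectivity and smooth nonlinearities (Theorem 1).
- **Orders that nearly attain it** (§3.2, §4): for large $L$ and then large $n$, $L$ scans with position-dependent parameters compute all $n$ translations with $S,\kappa\le n^{1/L^{2-\varepsilon}}$ (Theorem 2). This is our main result.
- **What the saving depends on** (§3.3): the exponent returns to order $1/L$ without cancellation (Proposition 1), and for dense transforms such as the Walsh–Hadamard transform (Theorem 3).

## 2 SCAN NETWORKS

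The positions form a periodic grid $\Omega=\mathbb Z_H\times\mathbb Z_W$ with $n=HW$. The translation by an offset $\delta\in\Omega$ is $(T_\delta x)_u=x_{u-\delta}$. Logarithms are to base 2 unless marked.

### 2.1 Background: the SSD head

With state size and head dimension one, and the step size absorbed into the key, a Mamba-2 (SSD) head computes

$$s_i=\alpha_i s_{i-1}+k_iv_i,\qquad o_i=q_is_i. \tag{1}$$

We call the head *positional* if $\alpha_i,k_i,q_i$ depend only on $i$. A *positional SSD layer* runs several such heads in one order, between a linear value projection and a linear output projection. We allow the limiting decays $\alpha_i\in\{0,1\}$. By continuity, decays in $(0,1)$ approximate such a layer arbitrarily well.

### 2.2 State, Gain and Reach

Our bounds on reach hold in a much larger class. A *route* is an ordering $u_1,\dots,u_n$ of $\Omega$ with a state dimension $N\ge1$. It maps a feature image $z$ to $o$ by

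$$s_0=0,\qquad s_i=f_i(s_{i-1},z_{u_i})\in\mathbb R^N,\qquad o_{u_i}=g_i(s_{i-1},z_{u_i}). \tag{2}$$

A *layer* sums the outputs of its routes and then applies a map $\varphi_u$ at each position. The maps $f_i,g_i,\varphi_u$ are arbitrary $C^1$ functions, and features may have any dimension. This covers selective heads, positional embeddings, residual connections, and smooth normalizations and feed-forward blocks.

The *state* of a layer is the sum of $N$ over its routes. Its *gain* is $\max_u\mathrm{Lip}(\varphi_u)$ times the sum of the Lipschitz constants of its routes, in the Euclidean norm on the whole image. For a positional SSD layer, these are the number of heads and the operator norm.

An *architecture* of depth $L$ and state $S$ fixes the orders and state dimensions of $L$ layers, each of state at most $S$. Everything else is a *weight*. A choice of weights gives a network $F:\mathbb R^\Omega\to\mathbb R^\Omega$.

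Fix $\eta\in(0,1]$. An architecture *reaches $\delta$ at gain $\kappa$* if, for some weights under which every layer has gain at most $\kappa$,

$$\mathbb E\,\|F(x)-T_\delta x\|^2\le(1-\eta)\,n,\qquad x\sim\mathcal N(0,I). \tag{3}$$

The zero predictor has error $n$, so equation 3 asks only for a fixed improvement over it.

## 3 WHAT A STACK OF SCANS CAN REACH

This section states the results. All proofs are in Appendix A.

### 3.1 A Bound for All Orders

**Theorem 1** (Reach at bounded state and gain). *For $\kappa\ge1$, an architecture of depth $L$ and state $S$ reaches at most*

$$\frac{4\kappa^L}{\eta}\left(\frac{9LS^2\kappa^L}{\eta}\right)^{L}$$

*offsets at gain $\kappa$.*

Cut every scan into segments of length $m$. Whatever crosses the cuts has rank at most $LSn/m$, so it matters only if the network amplifies it by about $m/(LS)$. The amplification available is that of the whole stack, $\kappa^L$. Each of the $L$ layers can therefore use segments of length about $LS\kappa^L$, which gives the term $\kappa^{L^2}$.

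### 3.2 Orders That Nearly Attain It

This argument lets every layer use the gain of all the others, so one might expect it to be wasteful. It is nearly tight.

**Theorem 2** (All offsets from $L$ scans). *Let $\varepsilon\in(0,1)$, $L\ge L_0(\varepsilon)$ and $n\ge n_0(L,\varepsilon)$. On every periodic grid of $n$ positions there are $L$ scan orders with the following property. For every offset $\delta$, some $L$ positional SSD layers, one per order, compute $T_\delta$ exactly, and each layer has state and gain at most $n^{1/L^{2-\varepsilon}}$.*

Let $c(\Omega,L)$ be the infimum of the $c$ for which some architecture of depth $L$ and state at most $c$ reaches all offsets at gain $c$. For $L$ and $n$ as in Theorem 2, the two theorems give

$$C_{L,\eta}^{-1}\;n^{1/(L^2+3L)}\;\le\;c(\Omega,L)\;\le\;n^{1/L^{2-\varepsilon}}. \tag{4}$$

They also describe the regime in which the gain is smaller than the state.

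**Corollary 1** (The depth law). *Fix $\varepsilon>0$ and $0\le g\le\sigma\le1$ with $\sigma>0$, and put*

$$L_*=\min\{1/\sigma,\ 1/\sqrt g\,\}.$$

*For all large $n$, the least depth at which state $n^\sigma$ and gain $2n^g$ reach all offsets lies between $L_*/4$ and $C_\varepsilon L_*^{1+\varepsilon}$.*

At state $n^\sigma$, raising the gain from a constant to the size of the state thus reduces the depth from order $1/\sigma$ to roughly its square root.

### 3.3 What the Saving Depends On

Call a network *cancellation-free* if the Jacobians of all its routes and of all its maps $\varphi_u$ are entrywise nonnegative. Networks that only copy and forward tokens are of this kind, and for them the exponential count is right.

**Proposition 1** (Routing). *At any gain, an architecture of depth $L$ and state $S$ computes at most $2(2LS^2)^L$ translations exactly with cancellation-free weights. Conversely, for every integer $B\ge2$, one architecture of depth at most $\log_Bn+2$ and state $2B$ computes all of them with cancellation-free weights of gain at most $2$.*

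A translation is diagonal in the Fourier basis, so one might try to deduce Theorem 2 from small circuits for a global transform. The next bound excludes such a step.

**Theorem 3** (Dense transforms). *Let $A$ be an $n\times n$ matrix with entries at most $\mu$ in absolute value. Suppose a network of depth $L$, state $S$ and gain $\kappa$ satisfies $\mathbb E\|F(x)-Ax\|^2\le\|A\|_F^2-\eta n$ for $x\sim\mathcal N(0,I)$. Then*

$$\big(\kappa\,(1+\sqrt S\,\lceil\log n\rceil)\big)^L\ge\frac{\eta}{2\mu}.$$

For the orthogonal Walsh–Hadamard and real Fourier (Hartley) transforms, $\mu\le\sqrt{2/n}$. Hence $\max(S,\kappa)\ge n^{1/(3L)-o(1)}$. For large $L$, one such transform costs polynomially more than the whole family of translations.

## 4 THE CONSTRUCTION

We first build linear circuits that are both sparse and of small norm, and then run them as scans.

### 4.1 Circuits

A *circuit* for a real matrix $A$ is a factorization $A=A_D\cdots A_1$, and $D$ is its *depth*. Its *wiring* specifies the dimensions of each factor and which entries may be nonzero. The *width* is the largest number of allowed entries, rows or columns of a factor. Write $\|A\|_*$ for the largest absolute row or column sum of $A$. The *norm* of the circuit is $\max_i\|A_i\|_*$.

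We use three elementary facts.

1. Under composition, depths add.
2. Under direct sum, after padding with identities, widths add, and a common bound on the depths, or a common bound of at least 1 on the norms, is preserved. A Kronecker product with an identity is a special case.
3. For $e\ge0$ and $s>0$, a factor of norm at most $2^e$ can be replaced by $1+\lceil e/s\rceil$ factors of norm at most $2^s$, at no cost in width. To do so, divide it by $2^e$ and restore the scale with multiples of the identity.

### 4.2 Short Moves and a Few Long Ones

For $z\in\mathbb F_2^t$, let $|z|$ be its Hamming weight and let $X_z$ be translation by $z$ on $\mathbb R^{\mathbb F_2^t}$. Fix $\gamma\in(0,1/4]$. A *filter* is a product of at most $3\gamma t$ matrices of the form $\sum_{|z|\le1}c_zX_z$ with $\sum|c_z|\le1$. The next identity writes the longest move $X_{\mathbf 1}$ in terms of filters and of operations on an exponentially small sample of the cube.

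**Lemma 1** (Crossing the cube). *Let $\gamma^2t\ge4$ and $u=\lfloor t-2\gamma^2t\rfloor$, and let $\Psi$ be the orthogonal Walsh–Hadamard matrix of order $2^u$. There are filters $U,Q$, a scalar $c_0$, linear maps $G_0,\dots,G_t:\mathbb F_2^u\to\mathbb F_2^t$ and diagonal matrices $D_0,\dots,D_t$, with $|c_0|,\|D_i\|_*\le2^{8t}$, such that*

$$X_{\mathbf 1}=c_0U+Q\Big(\sum_{i=0}^tR_i^\top\Psi D_i\Psi R_i\Big)Q,\qquad (R_if)(v)=f(G_iv). \tag{5}$$

To apply a product of many commuting involutions, we attach a share of them to each axis of the cube. The filters then call for much shorter products. The sampled term still calls for long products, but on so little data that it can afford many more wires per value. We recurse on both.

The identity itself costs a total norm of $2^{O(t)}$. We stop the recursion while $t$ is still small, which keeps every Walsh–Hadamard transform far below the global size excluded by Theorem 3.

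**Lemma 2** (Products of involutions). *For every $\varepsilon\in(0,1/2)$ there is a constant $A_\varepsilon$, and for every $b\ge1$ a constant $t_0=t_0(\varepsilon,b)$, such that the following holds. Let $n_1,\dots,n_k\le2^b$ be positive integers with product $\nu\le2^w$. Let $a\ge w$ be an integer, and let $s$ be a power of two with $t_0\le s\le w\le s^2/t_0$. There is a wiring with*

$$\text{depth}\le A_\varepsilon\, b\,(w/s)^{1/2+\varepsilon},\qquad\text{width}\le2^s\,2^a\nu,$$

*that carries a circuit of norm at most $2^s$ for $I_{2^a}\otimes M_1\otimes\cdots\otimes M_k$, for every choice of $n_i\times n_i$ permutation matrices $M_i$ with $M_i^2=I$.*

### 4.3 From Involutions to Scans

A cyclic shift is a product of two reflections. Writing indices in a base with many small prime factors therefore reduces a long shift to Lemma 2. Let $Z_j$ be the $m\times m$ matrix with $(Z_jx)_i=x_{i-j}$, where out-of-range entries of $x$ are zero.

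**Lemma 3** (A shifter of small norm). *Let $\varepsilon\in(0,1/2)$, let $R\ge6$ be an integer and let $m\ge m_0(R,\varepsilon)$. There is a wiring of depth $O_\varepsilon(R^{1/2+\varepsilon}\log R)$ and width at most $m^{1+4/R}$ that carries, for every integer $j$, a circuit of norm at most $m^{2/R}$ for $Z_j$.*

To obtain Theorem 2, we fold about $n^{5/R}$ pixels into the channels of one position. This frees enough positions to give each wire of a factor its own. Each factor then takes two scans, one to broadcast and one to sum.

## 5 RELATED WORK

**Limits of SSMs.** Anonymous (2027) gives the count that motivated this work and shows that a linear recurrence needs $\tau$ states for a $\tau$-step delay. François et al. (2025) bound the mean-square error of such a delay, and Ran-Milo et al. (2024) separate real from complex recurrences on copying. Zubić et al. (2026) bound multi-layer causal SSMs by communication arguments. Theorem 2 contradicts none of these results, since it uses many non-causal orders and does not limit the number of steps that a layer resolves.

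**Shifters.** A depth-$L$ network that routes all cyclic shifts along disjoint paths needs $\Omega(n^{1+1/L})$ edges (Pippenger & Yao, 1982). Coding is known to help for shifts in a communication model (Pudlák et al., 1997) and to beat routing in undirected networks (Zhang et al., 2026). Cutting a computation into a sparse part and a low-rank part is due to Valiant (1977). Combining this with norm bounds, as Theorem 1 does, follows the spectral approach of Lokam (2001).

**Fast transforms with large coefficients.** Pudlák (2000) shows that the usual bounded-depth Walsh–Hadamard circuits are optimal for bounded coefficients, and Theorem 3 is an analogue for scans. With unrestricted coefficients, Alman (2021) and Alman & Li (2025) give smaller circuits for Kronecker powers, and OpenAI (2026) computes the Fourier transform in $o(n\log n)$ operations. A recent preprint (arXiv:2612.27217) studies depth–size trade-offs for the Walsh–Hadamard and abelian Fourier transforms. We claim no priority for the wire count of Lemma 3 taken alone. What is new is that the norm of every factor is as small as the number of wires per input, up to a constant in the exponent. This is what makes the matching bound in equation 4 possible.

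**Borrowed tools.** Interpolation on the middle Hamming weights comes from the non-rigidity proofs of Alman & Williams (2017) and Dvir & Liu (2020). Filtering, subsampling and isolating frequencies by hashing come from sparse Fourier transforms (Hassanieh et al., 2012). The coprime splitting goes back to Good (1958). As we recall it, OpenAI (2026) also turns a linear identity into a recursive saving for Kronecker products and reaches cyclic transforms through small primes.

## 6 CONCLUSION

When state and per-layer gain share one budget, the best $L$ layers of scans reach all offsets of an $n$-position image with a budget of $n^{1/L^{2-o(1)}}$, where $n\to\infty$ first. Passing tokens along paths needs $n^{\Theta(1/L)}$. Linear positional SSD heads attain the smaller exponent, and selectivity, width and smooth nonlinearities improve it by at most a factor $L^{o(1)}$.

**Limitations.** The construction is asymptotic, has large constants, and uses separate parameters at every position. We make no claim that training finds it. Theorems 1 and 3 assume Gaussian inputs and data-independent orders. The $L^{o(1)}$ gap remains, as does the regime in which the gain far exceeds every fixed power of the state.

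## A PROOFS

We use one fact about Gaussian inputs. Let $F$ be $C^1$ and Lipschitz, with Jacobian $DF$, and suppose $\mathbb E\|F(x)-Ax\|^2\le\|A\|_F^2-\eta n$. Expanding the square gives $\mathbb E\langle F(x),Ax\rangle\ge\eta n/2$. Gaussian integration by parts turns this into

$$\mathbb E\,\operatorname{tr}\big(A^\top DF(x)\big)\ge\eta n/2. \tag{6}$$

**Theorem 1 (reach at bounded state and gain).** Put $m=\lceil8LS\kappa^L/\eta\rceil\le9LS\kappa^L/\eta$. Cut each route into consecutive segments of $m$ positions, the last possibly shorter. Each route has fewer than $n/m$ cuts.

Call two positions *adjacent in layer $\ell$* if they share a segment in one of its routes. A layer has at most $S$ routes, so each position is adjacent to at most $Sm$ positions, itself included. Let $\mathcal G$ be the set of pairs $(u_L,u_0)$ joined by a chain in which $u_{\ell-1}$ and $u_\ell$ are adjacent in layer $\ell$. This set depends only on the architecture. If $g_\delta$ counts its pairs with $u_L-u_0=\delta$, then

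$$\sum_\delta g_\delta=|\mathcal G|\le n(Sm)^L. \tag{7}$$

Fix weights of gain at most $\kappa$ and an input. The *local part* of a route's Jacobian keeps the blocks whose two positions share a segment. It is a block-diagonal part of the Jacobian, so its operator norm is no larger. The outputs of a segment depend on earlier segments only through the state that enters it. The rest of the Jacobian therefore has rank at most $Nn/m$.

Let $J_\ell$ be the Jacobian of layer $\ell$. Let $E_\ell$ be the same matrix with each route's Jacobian replaced by its local part. Both have norm at most $\kappa$, and $\operatorname{rank}(J_\ell-E_\ell)\le Sn/m$. The product $E=E_L\cdots E_1$ is supported on $\mathcal G$, and its entries are at most $\kappa^L$ in absolute value. Replacing one factor at a time bounds the rank of $DF-E$, and the triangle inequality bounds its norm:

$$\operatorname{rank}(DF-E)\le LSn/m,\qquad\|DF-E\|\le2\kappa^L. \tag{8}$$

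A trace is at most the rank times the operator norm, so at every input

$$\operatorname{tr}(T_\delta^\top DF)\le\kappa^Lg_\delta+2\kappa^LLSn/m\le\kappa^Lg_\delta+\eta n/4.$$

If $\delta$ is reached, equation 6 gives $g_\delta\ge\eta n/(4\kappa^L)$. By equation 7, at most $4\kappa^L(Sm)^L/\eta$ offsets satisfy this. □

**Proposition 1 (routing).** Use the same decomposition with $m=2LS$. The rank bound in equation 8 does not involve the gain. If $F=T_\delta$ is cancellation-free, then $0\le E\le T_\delta$ entrywise. Thus $T_\delta-E$ is supported on a permutation, and its number of nonzero entries equals its rank, which is at most $n/2$. Hence $g_\delta\ge n/2$, and equation 7 gives the bound.

For the converse, write both coordinates of $\delta$ in base $B$, using at most $\log_Bn+2$ digits in all. Each digit calls for a translation by $je$, where $e\in\Omega$ is fixed and $0\le j<B$. List the cycles of translation by $e$ one after another, and reduce $j$ modulo their common length.

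A forward route keeps the last $B$ inputs. It outputs the one $j$ steps back, except at the first $j$ positions of each cycle. The reversed route stores the last $j$ inputs of the cycle and outputs them at those positions. Each route is a partial permutation with state $B$, so the layer has state $2B$ and gain at most 2. □

**Theorem 3 (dense transforms).** For a matrix $J$ with blocks indexed by positions, let $|J|$ be the $n\times n$ matrix of the operator norms of its blocks. Entrywise, $|JJ'|\le|J||J'|$ and $|J+J'|\le|J|+|J'|$.

Let $J$ be the Jacobian of a route with Lipschitz constant $\kappa'$. It is block lower triangular in the route's order. Recursive halving splits its strictly lower part into $\lceil\log n\rceil$ levels, each made of rectangles in disjoint rows and columns.

A rectangle factors through one state, so its rank is at most $S$ and its Frobenius norm is at most $\kappa'\sqrt S$. The latter also bounds the operator norm of the same rectangle of $|J|$. Adding the diagonal gives $\||J|\|\le\kappa'(1+\sqrt S\lceil\log n\rceil)$.

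Summing over routes and multiplying over layers, we get

$$\operatorname{tr}(A^\top DF)\le\mu\,\mathbf 1^\top|DF|\,\mathbf 1\le\mu n\big(\kappa(1+\sqrt S\lceil\log n\rceil)\big)^L.$$

Now apply equation 6. □

**Lemma 1 (crossing the cube).** The characters $\psi_\xi(z)=2^{-t/2}(-1)^{\xi\cdot z}$ form an orthonormal basis. On $\psi_\xi$, the symmetric matrix $\Lambda=\frac12\sum_{j=1}^t(I-X_{e_j})$ has eigenvalue $|\xi|$, and $X_{\mathbf 1}$ has eigenvalue $(-1)^{|\xi|}$. For $\rho\in[0,t]$, the absolute coefficients of $(\Lambda-\rho I)/t$ sum to $|t/2-\rho|/t+1/2\le1$. This matrix is therefore an admissible factor of a filter.

*The middle weights.* Let $\mathcal B$ be the set of integers within $\gamma t$ of $t/2$, and write $|\mathcal B|=d+1\le3\gamma t$. Let $p$ be the polynomial of degree at most $d$ that equals $(-1)^k$ at each $k\in\mathcal B$. It changes sign $d$ times, so it has $d$ real roots, all in $[0,t]$. Its $d$-th finite difference is $\pm2^d$, so its leading coefficient is $\pm2^d/d!$. Therefore $p(\Lambda)=c_0U$ for a filter $U$, where

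$$|c_0|=(2t)^d/d!\le e^{2t}\le2^{3t}.$$

The same factorization gives $|p|\le2^{3t}$ on $[0,t]$.

Let $q(k)=\prod_{i\in\mathcal B}\frac{k-i}{t}$. Then $Q=q(\Lambda)$ is a filter. The polynomial $q$ vanishes on $\mathcal B$, and at every other integer $|q(k)|\ge(d+1)!/t^{d+1}\ge e^{-t}$.

*The remaining weights.* Let $\Xi=\{\xi:|\xi|\notin\mathcal B\}$. By Hoeffding's inequality and $\gamma^2t\ge4$,

$$|\Xi|\le2^{t+1}e^{-2\gamma^2t}\le2^{u-1}.$$

Say that $G$ *isolates* $\xi\in\Xi$ if no other element of $\Xi$ has the same image under $G^\top$. Under a uniformly random linear map, two distinct elements collide with probability $2^{-u}$. So $\xi$ is isolated with probability at least $1/2$. By a union bound over at most $2^t$ elements, some $t+1$ maps $G_0,\dots,G_t$ isolate every element of $\Xi$ at least once.

Assign each $\xi\in\Xi$ to one index $i$ whose map isolates it. Set the entry of $D_i$ at $G_i^\top\xi$ to

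$$2^{t-u}\,\frac{(-1)^{|\xi|}-p(|\xi|)}{q(|\xi|)^2},$$

and set all other entries to zero. Each entry is at most $2^t\cdot2^{3t+1}\cdot2^{3t}\le2^{8t}$ in absolute value.

*The identity.* We compare the matrix elements of $X_{\mathbf 1}-p(\Lambda)$ and of the last term of equation 5 between $\psi_\xi$ and $\psi_{\xi'}$. If either index is outside $\Xi$, both vanish.

Suppose both indices are in $\Xi$. The vector $\Psi R_i\psi_\xi$ is $2^{(u-t)/2}$ times the standard basis vector at $G_i^\top\xi$. By isolation, summand $i$ contributes only if $\xi=\xi'$ and $\xi$ is assigned to $i$. Together with the two factors $Q$, it then contributes $(-1)^{|\xi|}-p(|\xi|)$, as required. □

**Lemma 2 (products of involutions).**

*Constants.* Let $K$ be a power of two with $K^{-\varepsilon}\le1/8$. Let $h$ be the binary entropy function, and for $\lambda\in(0,1/8]$ put

$$\theta=4h(\lambda),\qquad\gamma=\sqrt{K\theta},\qquad r=\lceil6\gamma/\lambda\rceil.$$

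As $\lambda\to0$ we have $\gamma\to0$ and $r=O_K\big(\lambda^{-1/2}\sqrt{\log(1/\lambda)}\big)$. We can therefore fix $\lambda$, depending only on $\varepsilon$, so that

$$\gamma\le1/4,\qquad 3r(4\lambda)^{1/2+\varepsilon}\le1/4. \tag{9}$$

In particular $\theta<1$. Choose $t_0$ so that every $t\ge t_0$ satisfies $\theta t\ge\max(2b,4)$, $\lambda t\ge1$ and $t+1\le2^{\gamma^2t}$.

*The inductive statement.* Keep $s$ and $b$ fixed. Call $(w,t)$ *admissible* if $t$ is a power of two and $t_0\le t\le w\le t^2/t_0$. Put

$$x=\frac wt,\qquad y=\frac{w}{\min(s,t)},\qquad\Phi(w,t)=A_\varepsilon\,b\,y^{1/2}x^\varepsilon,$$

so that $y\ge x\ge1$. We prove the following.

> For admissible $(w,t)$, sizes $n_i\le2^b$ with product $\nu\le2^w$, and an integer $a\ge w-t$, let $V=2^a\nu$. There is a wiring of depth at most $\Phi(w,t)$ and width at most $2^{\theta t}V$ that carries a circuit of norm at most $2^s$ for each of the matrices $I_{2^a}\otimes M_1\otimes\cdots\otimes M_k$.

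The lemma is the case $t=s$. The proof is by induction on $\lfloor\log x\rfloor$.

*Direct case: $x\le(K/\lambda)\,b\sqrt y$.* This includes every $x<2$. Group the $M_i$ greedily into Kronecker products of size at most $2^{\theta t}$. Every group but the last has size at least $2^{\theta t-b}\ge2^{\theta t/2}$, so there are at most $2x/\theta+1\le3x/\theta$ groups.

Use one factor per group, and allow every entry of that group's matrix. The width is at most $2^{\theta t}V$. Each factor is a permutation matrix and has norm 1. The depth is at most $\Phi(w,t)$ provided that $A_\varepsilon\ge3K/(\lambda\theta)$.

*Recursive case: $x>(K/\lambda)\,b\sqrt y$.* Here $w\ge Kt$, so $t\ge Kt_0$ and $a\ge w/2\ge t$. Also $4\lambda x\ge1$ and $2\lambda\le1/4$. It follows that both

$$(2\lambda w,\ t/2)\qquad\text{and}\qquad(w,\ Kt)$$

are admissible. Their values of $x$ are $4\lambda x$ and $x/K$, both at most $x/2$. Their values of $y$ are at most $4\lambda y$ and $y$. Writing $\Phi=\Phi(w,t)$, we obtain

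$$\Phi(2\lambda w,t/2)\le(4\lambda)^{1/2+\varepsilon}\,\Phi,\qquad\Phi(w,Kt)\le\Phi/8. \tag{10}$$

Distribute the $M_i$ among $t$ groups, always adding to the group whose product of sizes is smallest. Each group ends with size at most $2^{w/t+b}\le2^{2w/t}$, and empty groups are allowed.

View $\mathbb R^V$ as $\mathbb R^{\mathbb F_2^t}\otimes\mathbb R^{2^{a-t}\nu}$. For $z\in\mathbb F_2^t$, let $P_z$ act on the second factor by applying the $M_i$ in the groups $j$ with $z_j=1$. These matrices are symmetric and satisfy $P_zP_{z'}=P_{z+z'}$. Our target is $I\otimes P_{\mathbf 1}$.

Define the symmetric block-diagonal involutions

$$\Theta=\bigoplus_{z\in\mathbb F_2^t}P_z,\qquad\Theta_i=\bigoplus_{v\in\mathbb F_2^u}P_{G_iv},$$

with $u$ and $G_i$ from Lemma 1, which applies because $\gamma^2t\ge\theta t\ge4$. Write $\widetilde Y=\Theta(Y\otimes I)\Theta$. The map $Y\mapsto\widetilde Y$ preserves sums and products. Checking block by block gives

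$$\widetilde{X_z}=X_z\otimes P_z,\qquad(R_i\otimes I)\Theta=\Theta_i(R_i\otimes I).$$

Equation 5 therefore becomes

$$X_{\mathbf 1}\otimes P_{\mathbf 1}=c_0\widetilde U+\widetilde Q\Big(\sum_{i=0}^t(R_i^\top\otimes I)\,\Theta_i\,(\Psi D_i\Psi\otimes I)\,\Theta_i\,(R_i\otimes I)\Big)\widetilde Q. \tag{11}$$

We implement the right-hand side and follow it by the fixed permutation $X_{\mathbf 1}\otimes I$. The matrix $\Theta$ itself is never applied.

*The three filters.* Since $r\lfloor\lambda t\rfloor\ge3\gamma t$, each filter is a product of at most $r$ matrices $\sum_{|z|\le\lambda t}c_zX_z$ with $\sum|c_z|\le1$. The conjugate of such a matrix is

$$\sum_{|z|\le\lambda t}c_z\,(X_z\otimes I)(I\otimes P_z),$$

a sum of at most $2^{h(\lambda)t}=2^{\theta t/4}$ terms. Use one factor to copy the input once per term, apply $I\otimes P_z$ to copy $z$, and use one factor to form the sum.

The matrices $M_i$ that occur in such a $P_z$ have sizes with product at most $2^{2\lambda w}$. Apply the induction hypothesis for $(2\lambda w,t/2)$ to them, with the same $a\ge w/2\ge2\lambda w$. Take the Kronecker product with the identity on the other coordinates. Each copy then has width at most $2^{\theta t/2}V$, so a conjugated filter has width at most $2^{3\theta t/4}V$. By equations 9 and 10, the recursive calls of all three filters have total depth at most $\Phi/4$.

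*The sampled term.* Together, the $t+1$ samples have dimension

$$(t+1)2^{u-t}V\le2^{-\gamma^2t}V. \tag{12}$$

Each block of each $\Theta_i$ is $I_{2^{a-t}}$ tensored with a Kronecker product of involutions, each equal to some $M_j$ or to an identity. Since $a-t\ge w-Kt$, the induction hypothesis for $(w,Kt)$ applies. It gives each block a width of at most $2^{K\theta t}=2^{\gamma^2t}$ times its dimension. By equation 12, all blocks in parallel have width at most $V$. The two applications of $\bigoplus_i\Theta_i$ have total depth at most $\Phi/4$.

The matrix $\Psi$ is a Kronecker power. It is therefore a product of at most $\lceil2/\gamma^2\rceil$ factors, each acting on at most $\gamma^2t$ bits. By equation 12, these too have width at most $V$ over all samples. So do the $D_i$, the stack of the $R_i\otimes I$, and its transpose.

*Totals.* The two summands of equation 11 run in parallel, so the width is at most $2\cdot2^{3\theta t/4}V\le2^{\theta t}V$.

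Outside the recursive calls there are at most $C=C(\varepsilon)$ factors. None depends on the $M_i$, and each has norm at most $2^{8t}$. For the stack of the $R_i$, this holds because it has at most $2^t$ nonzero entries, all equal to 1. By the third fact of §4.1, we can replace these factors by at most $C(2+8t/s)$ factors of norm at most $2^s$.

In the recursive case $t/s\le y/x\le\sqrt y$. The total depth is therefore at most

$$10C\sqrt y+\Phi/4+\Phi/4\le\Phi,$$

provided that $A_\varepsilon\ge20C$. The wiring does not depend on the $M_i$, which completes the induction. □

**Lemma 3 (a shifter of small norm).** If $|j|\ge m$ then $Z_j=0$, so assume $|j|<m$. Let $q$ be the product of the first $R+1$ primes, and put $\beta=q/2\ge2^R$. Let $d$ be the least even integer with $\beta^d\ge2m$. Then $\beta^d<2\beta^2m$, and so

$$2^d\le\beta^{d/R}=O_R(m^{1/R}),\qquad q^d=2^d\beta^d=O_R(m^{1+1/R}).$$

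For $0\le i<2m$, let $e(i)\in\mathbb Z_q^d$ be its vector of base-$\beta$ digits. We compute $Z_j$ in three steps.

1. Place input $i\in[0,m)$ at $e(i)$, with zeros elsewhere.
2. Translate $\mathbb Z_q^d$ by $e(j+m)$.
3. Add the value at $v\in\{0,\dots,q-1\}^d$ to output $\sum_{k=0}^{d-1}v_k\beta^k-m$, whenever this index lies in $[0,m)$.

Two digits sum to less than $q$, so no coordinate of $e(i)+e(j+m)$ wraps around. Input $i$ therefore arrives at output $i+j$.

Steps 1 and 3 are single factors that do not depend on $j$, and each has width at most $q^d$. Given an output and $v_0,\dots,v_{k-1}$, the coordinate $v_k$ is determined modulo $\beta$. Each output thus receives at most $2^d$ values, and both factors have norm at most $m^{2/R}$ for large $m$.

In step 2, translate the first $d/2$ coordinates and then the last $d/2$. By the Chinese remainder theorem, each half is a Kronecker product of translations of groups $\mathbb Z_p$ with $p$ a prime divisor of $q$. The translation $v\mapsto v+c$ is $v\mapsto-v$ followed by $v\mapsto c-v$. Up to fixed reorderings, step 2 is therefore a product of four matrices $I_\nu\otimes M_1\otimes\cdots\otimes M_k$. Here $\nu=q^{d/2}$, and the $M_i$ are involutive permutation matrices whose sizes have product $\nu$.

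Apply Lemma 2 with $b=O(\log R)$ the logarithm of the largest prime, $w=\log\nu$ and $a=\lceil w\rceil$. Delete the surplus inputs and outputs to pass from $I_{2^a}$ to $I_\nu$. Take $s$ to be the power of two with $\frac{\log m}{R}\le s<\frac{2\log m}{R}$.

For large $m$ we have $\frac12\log m\le w\le\log m$. Hence $t_0\le s\le w\le s^2/t_0$ and $w/s\le R$. The depth is $O_\varepsilon(R^{1/2+\varepsilon}\log R)$ and the norm is at most $2^s\le m^{2/R}$. The width is at most $2^{s+1}q^d=O_R(m^{1+3/R})$, which is below $m^{1+4/R}$ for large $m$. □

**Theorem 2 (all offsets from $L$ scans).** Put

$$R=\lceil6L^{2-\varepsilon}\rceil,\qquad B=\lceil n^{5/R}\rceil,\qquad m=\lceil2n/B\rceil.$$

Take the wiring of Lemma 3 with $\varepsilon/4$ in place of $\varepsilon$, and let $D$ be its depth. Since $(2-\varepsilon)(1/2+\varepsilon/4)<1$, we have $2D+2\le L$ for $L\ge L_0(\varepsilon)$. As $n\to\infty$ we have $m\to\infty$ and $m\le3n^{1-5/R}$. So for large $n$ the width is at most $9n^{1-1/R}\le n/2$.

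*Reduction to $4B$ shifts.* Flatten the grid by $\iota(u)=2Wu_1+u_2\in[0,mB)$, using representatives $0\le u_1<H$ and $0\le u_2<W$. Two positions differ by $\delta$ exactly when their integer difference lies in $\{\delta_1,\delta_1-H\}\times\{\delta_2,\delta_2-W\}$. The map $(d_1,d_2)\mapsto2Wd_1+d_2$ is injective for $-W\le d_2<W$. Hence $T_\delta$ is the restriction to $\iota(\Omega)$ of a sum of four shifts of the zero-padded line.

Write an index of the line as $Bi+\rho$ with $0\le\rho<B$, and call $i$ its *block* and $\rho$ its *residue*. For each of the four shifts $j$ and each $\rho$, write $\rho+j=Bj'+\rho'$ with $0\le\rho'<B$. The shift applies $Z_{j'}$ to the subsequence of residue $\rho$ and delivers it to residue $\rho'$. We give each pair $(j,\rho)$ its own head and channel. The $4B$ matrices $Z_{j'}$ share one wiring.

*One scan.* Given disjoint groups of positions, list each group consecutively. Set $\alpha=0$ at the first position of each group and $\alpha=1$ elsewhere, and set $k=q=0$ outside the groups. Suppose that, within each group, every position with $k\ne0$ comes no later than every position with $q\ne0$. Then equation 1 applies the rank-one matrix $qk^\top$ to each group. Its operator norm is the largest value of $\|q\|\|k\|$ over the groups.

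*First and last layers.* Choose $m$ distinct *anchor* positions, one per block, lying in the block whenever it meets $\iota(\Omega)$. Both layers use the nonempty blocks as groups.

In the first layer the anchor comes last, and head $(j,\rho)$ copies the pixel of residue $\rho$ to it. Missing pixels and empty blocks give zero. In the last layer the anchor comes first, head $(j,\rho)$ copies the anchor's value to the pixel of residue $\rho'$, and the output projection sums the heads. The first layer makes four copies of each pixel, and the last sums at most four values per pixel. Both have gain at most 2.

*Middle layers.* Fix disjoint sets $\Omega_1,\Omega_2$ of $\lfloor n/2\rfloor$ positions each, with the anchors in $\Omega_1$. Place the coordinates of each intermediate vector of the circuit at distinct positions of $\Omega_1$, with the inputs and outputs at the anchors. Place the allowed entries of each factor at distinct positions of $\Omega_2$. A factor $A$ takes two scans.

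1. For each column $v$, form a group consisting of the position of coordinate $v$ followed by the positions of the allowed entries $(u,v)$. Put $k=1$ at the former and $q=|A_{uv}|^{1/2}$ at the latter.
2. For each row $u$, form a group consisting of the positions of the allowed entries $(u,v)$ followed by the position of coordinate $u$. Put $k=\operatorname{sign}(A_{uv})|A_{uv}|^{1/2}$ at the former and $q=1$ at the latter.

All other values of $k$ and $q$ are zero. The two scans compose to $A$, and each has operator norm at most $\|A\|_*^{1/2}\le n^{1/R}$. Their orders depend only on the wiring. So all $4B$ heads run in the same orders on separate channels, and these orders serve every $\delta$.

The resulting $2D+2$ layers compute $T_\delta$ exactly. Their state is $4B$ and their gain is at most $\max(2,n^{1/R})$. For large $n$, both are at most $n^{6/R}\le n^{1/L^{2-\varepsilon}}$. Identity layers bring the depth to $L$. □

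**Corollary 1 (the depth law).** For fixed $L$, Theorem 1 bounds the number of offsets reached by $O_{L,\eta}\big(n^{2L\sigma+L(L+1)g}\big)$. If $1\le L<L_*/4$, the exponent is less than $1/2+1/8$. None of these finitely many depths reaches $n$ offsets when $n$ is large.

For the upper bound we may assume $\varepsilon<1$. If $L_*=1/\sigma$, Proposition 1 with $B=\lfloor n^\sigma/2\rfloor$ gives depth at most $L_*+3$ for large $n$. Otherwise $g>0$, and we apply Theorem 2 with

$$L=\max\big\{L_0(\varepsilon),\ \lceil g^{-1/(2-\varepsilon)}\rceil\big\}\le C_\varepsilon L_*^{1+\varepsilon}.$$

Its state and gain are at most $n^g\le n^\sigma$. □
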